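# The Power Needed to Track an Unstable Scalar State over a Gaussian Channel with Noisy Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter observes the state of the system $x(t+1)=ax(t)+bw(t)$, $|a|>1$, and describes it in real time over a Gaussian channel with noise variance $N$. The channel output is returned to the transmitter through Gaussian noise of variance $N_f$. We ask for the least expected power per symbol, $P^\star$, with which some causal encoder and decoder keep the mean squared error bounded. For all $|a|>1$ and $0<N_f\le\infty$ we give explicit upper and lower bounds on $P^\star$ whose ratio is at most $1+\sqrt{1-a^{-2}}$. The bounds coincide when $N_f>N$ and $|a|$ lies below an explicit limit, which depends on $N_f/N$ and is about $1.07$ without feedback. In that range $P^\star$ is obtained by solving one scalar equation. We also find the exact asymptotics of $P^\star$ as $|a|\downarrow1$, for every $N_f$, and its exact first-order correction as $N_f\to0$, for every $|a|>1$. Sufficiency is proved with a tree code that raises its power in rare blocks. Necessity follows from a linear programming bound for tree codes that remains valid under noisy feedback.

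## Notation

| Symbol | Meaning |
|---|---|
| $x^t$ | The sequence $x$ up to time $t$ |
| $\lvert\cdot\rvert,\ \langle\cdot,\cdot\rangle$ | Euclidean norm and inner product |
| $r_+$ | $\max\{r,0\}$ |
| $J(c)$ | $-\frac12\ln(1-c^2)$ |
| $\tau(c)$ | $\frac12\big((1-c^2)^{-1/2}-1\big)$ |
| $H(c)$ | $(1+\tau)\ln(1+\tau)-\tau\ln\tau$, with $\tau=\tau(c)$ |

On $[0,1)$ the functions $J$ and $H$ increase, vanish at $0$, and satisfy $J\le H$.

## I. Introduction

### A. Background

An unstable state can be estimated remotely only if the channel keeps up with it. With noiseless output feedback the condition is $\ln|a|<\frac12\ln(1+P/N)$, that is,
$$P>N(a^2-1),$$
and linear filters are optimal [2], [3]. These filters require the transmitter to know the receiver's estimate. If the feedback is noisy, the two terminals disagree about that estimate, and the unstable dynamics amplify the disagreement.

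Gattami [1] posed the estimation problem with noisy feedback and asked when the error can remain bounded. This paper studies that question over all causal codes.

### B. Previous work

The answer proposed in [1] is that a linear scheme is optimal and that no code has bounded error when $|a|\ge1$ and $N_f>0$. Berger [4] had made a similar conjecture for the Wiener process. Sahai and Mitter [5] refuted Berger's conjecture. Allowing a fixed delay and common randomness, they related the reconstruction of an unstable source to anytime coding at rate $\ln|a|$ with reliability $2\ln|a|$.

That reduction leaves the threshold open, because the anytime reliability is unknown at the relevant rate. Without feedback, random tree codes give a lower bound on the reliability, and Pinsker's argument gives the sphere-packing upper bound [6]–[8]. The two bounds do not meet there, even with unlimited bandwidth. Recent work on vector sources [9] assumes noiseless feedback.

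For block codes with noisy feedback, Kim, Lapidoth and Weissman [10] bounded the error exponent and showed that linear schemes achieve no positive rate. For block codes without feedback, linear programming bounds [11], [12] determine the exponent on part of the range below the critical rate [13]–[15]. These converses do not transfer directly to tracking, where two codewords may share a long prefix and may depend on the feedback. Burnashev [16] found the mean squared error exponent for one static parameter with unlimited bandwidth and no feedback. It is one third of capacity, and the constant $6$ in Corollary 3 is its dynamic counterpart.

We borrow several ideas:

- tree coding of a quantized state [5];
- high power in rare events [10];
- fractional moments for expurgation [17];
- giving a decoder the earlier messages [7], [8];
- the Elias–Bassalygo restriction to a subcode;
- the polynomials of [11], [12].

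### C. Contributions

We bound $P^\star$ above and below by maxima of one explicit function over two nested regions. The bounds are within $3$ dB of each other for all $|a|>1$ and $0<N_f\le\infty$.

When $N_f>N$ and an explicit inequality holds, which it does for $|a|$ close enough to $1$, the bounds agree and give $P^\star$ exactly. To our knowledge this is the first exact threshold for this problem with noisy or absent feedback.

For every $N_f$, as $|a|\downarrow1$, the power relative to noiseless feedback tends to
$$\frac{(\sqrt N+2\sqrt{N_f})^2}{N+N_f}\quad(N_f\le N),\qquad\qquad \frac{3(N+2N_f)}{N+N_f}\quad(N_f\ge N).$$
For every $|a|>1$, the extra power caused by weak feedback noise is of order $\sqrt{N_f}$, and we find the constant.

The converse has three parts. Suitable side information turns any feedback code into a tree code without feedback. Bounded error forces this tree code to be decodable at half amplitude, which makes the union bound tight. Finally, Delsarte's inequality is applied to all levels of the tree at once.

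## II. Preliminaries

**Definition 1.** A polynomial $F$ is *positive definite* if $F(\langle e,e'\rangle)$ is a positive semidefinite kernel on the unit sphere of $\mathbb R^{L+1}$.

Sums and products of positive semidefinite kernels are positive semidefinite. Let $p_0,p_1,\dots$ be the orthonormal polynomials, with positive leading coefficients, for the probability density proportional to $(1-\rho^2)^{(L-2)/2}$ on $[-1,1]$. Let $\rho_\ell$ be the largest zero of $p_\ell$.

**Proposition 1.** Let $L\ge4$, $\ell\ge1$ and $\kappa=(L-1)/2$.

(a) A polynomial is positive definite if and only if its coefficients in the basis $(p_i)$ are nonnegative.

(b) $\sum_{i<\ell}p_i(1)^2\le\binom{L+\ell}{\ell-1}$.

(c) The zeros of $p_\ell$ are real, $0\le\rho_\ell<1$, and $p_\ell(\rho)/(\rho-\rho_\ell)$ is a positive combination of $p_0,\dots,p_{\ell-1}$.

(d) If $c\in[0,1)$ and $\ell=\lfloor\tau(c)L\rfloor+1$, then $\rho_\ell\to c$ as $L\to\infty$.

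(e) The function $f(\vartheta)=(\sin\vartheta)^\kappa p_\ell(\cos\vartheta)$ satisfies
$$f''=\Big(\frac{\kappa(\kappa-1)}{\sin^2\vartheta}-(\ell+\kappa)^2\Big)f .$$

**Proof.** For (a) see [18]. The sum in (b) is the dimension of the space of polynomials of degree less than $\ell$ on the sphere. Part (c) follows from the Christoffel–Darboux formula. For (c) and (e) see [19, §§3.2–3.3, 4.7], and for (d) see [12]. ∎

**Proposition 2.** Let $(\rho,\nu)$ be two coordinates of a uniform point on the unit sphere of $\mathbb R^L$, and put
$$\mathcal J(\rho,\nu)=-\tfrac12\ln(1-\rho^2-\nu^2).$$
For every bounded measurable $f$,
$$\mathbf E\,e^{-Lf(\rho,\nu)}\le e^{-L\inf(\mathcal J+f)+o(L)}.$$

**Proof.** The density of $(\rho,\nu)$ is $\frac{L-2}{2\pi}e^{-(L-4)\mathcal J}$. ∎

**Proposition 3.** Let $v$ be a vector with independent $\mathcal N(0,V)$ entries. For every vector $h$, Borel set $\mathcal B$ and $r>0$,
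$$\mathbf P(v-h\in\mathcal B)\le e^{|h|^2/(2V)+r}\,\mathbf P(v\in\mathcal B)+\frac{|h|^2}{Vr^2}.$$

**Proof.** At the point $v-h$, the density of $v-h$ divided by that of $v$ equals $\exp(|h|^2/(2V)-\langle v,h\rangle/V)$. Apply Chebyshev's inequality to $\langle v,h\rangle$. ∎

## III. Problem Formulation

We use the model of [1] with feedback of the channel output:
$$\begin{aligned}
x(t+1)&=ax(t)+bw(t), & z(t)&=g_t(x^t,y_f^{t-1}),\\
y(t)&=z(t)+n(t), & \hat x(t)&=f_t(y^{t-1}),\\
y_f(t)&=y(t)+n_f(t). &&
\end{aligned}$$
Here $b\neq0$, and $x(0)$ is Gaussian or constant. The white Gaussian sequences $w,n,n_f$ have zero mean and variances $1,N,N_f$. They are independent of each other and of $x(0)$. The channel is used at times $t\ge1$. We assume $N>0$ and $0<N_f\le\infty$, where $N_f=\infty$ means no feedback. A *code* is any family of measurable maps $g_t,f_t$.

**Problem 1.** Find the infimum $P^\star$ of all $P$ for which some code satisfies
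$$\mathbf E\,z(t)^2\le P\ \text{ for all }t,\qquad \sup_t\mathbf E|x(t)-\hat x(t)|^2<\infty .$$

Write $n=u+v$, where $u=\frac{N}{N+N_f}(n+n_f)$. The sequences $u$ and $v$ are independent, white and Gaussian, with variances
$$S=\frac{N^2}{N+N_f},\qquad V=\frac{NN_f}{N+N_f}.$$
Without feedback, $S=0$ and $V=N$. Since the encoder knows its own past inputs, it is equivalently a function of $(x^t,u^{t-1})$. It learns nothing about $v$.

## IV. Main Results

### A. Sufficient and Necessary Power

For $R>0$ define
$$\Lambda(I,c)=\sqrt{S(e^{2I}-1)}+2e^{I}\sqrt{\frac{V\,(3R-I-J(c))}{1-c}},$$
and
$$\begin{aligned}
P_+&=\max\{\Lambda(I,c)^2:\ I\ge0,\ 0\le c<1,\ I+J(c)\le R\},\\
P_-&=\max\{\Lambda(I,c)^2:\ I\ge0,\ 0\le c\le\tfrac14,\ I+H(c)\le R\}.
\end{aligned}$$

**Theorem 1.** Let $R>0$, $|a|\le e^R$ and $P>P_+$. Then there is a deterministic code with $\mathbf E\,z(t)^2\le P$ for all $t$ and with bounded mean squared error.

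**Proof.** See the Appendix. ∎

Since $P_+\to0$ as $R\to0$, any positive power suffices when $|a|=1$. From now on, $|a|>1$ and $R=\ln|a|$.

**Theorem 2.** Let $P<P_-$. There is $\gamma>0$ such that, for all large $T$, every code with $\frac1T\sum_{t=1}^T\mathbf E\,z(t)^2\le P$ satisfies
$$\frac1T\sum_{t=1}^T\mathbf E|x(t)-\hat x(t)|^2\ge e^{\gamma T}.$$

**Proof.** See the Appendix. ∎

All results below therefore also hold if the power or the error is averaged over time, as the error is in [1].

**Corollary 1.** For all $|a|>1$ and $0<N_f\le\infty$,
$$N(a^2-1)<P_-\le P^\star\le P_+\le\big(1+\sqrt{1-a^{-2}}\big)P_- .$$

**Proof.** The middle inequalities are Theorems 1 and 2. For the first, note that $2R\ge1-a^{-2}$, so
$$P_-\ge\Lambda(R,0)^2\ge S(a^2-1)+8Va^2R>N(a^2-1).$$
For the last, let $(I,c)$ be feasible for $P_+$ and put $I'=I+J(c)\le R$. Then
$$\Lambda(I,c)=\sqrt{S(e^{2I}-1)}+2e^{I'}\sqrt{V(1+c)(3R-I')}\le\sqrt{1+c}\;\Lambda(I',0).\tag{1}$$
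The point $(I',0)$ is feasible for $P_-$, and $J(c)\le R$ gives $c^2\le1-a^{-2}$. ∎

### B. The Exact Threshold

Put $k=N/N_f$ and
$$Q(c)=1-c^2-kc(1+c)^2 .$$
There is a unique $c\in(0,1)$ with $Q(c)>0$ and
$$\frac{c}{1+c}-\frac12\ln Q(c)=3\ln|a|,\tag{2}$$
because the left side increases from $0$ to $\infty$ on the interval where $Q>0$.

**Theorem 3.** Let $c$ solve (2). Then
$$P^\star\le P^\circ:=\frac{N}{1+k}\cdot\frac{c\,(2+k+kc)^2}{Q(c)} .$$
Equality holds if
$$c\le\tfrac14\quad\text{and}\quad H(c)-J(c)-\tfrac12\ln Q(c)\le\ln|a| .\tag{3}$$
For every $N_f>N$, condition (3) holds for all $|a|>1$ sufficiently close to $1$.

**Proof.** See the Appendix. ∎

Numerical evaluation of (3) gives the following ranges, rounded down.

| $N_f/N$ | $\infty$ | $10$ | $2$ |
|---|---|---|---|
| (3) holds for $\lvert a\rvert$ up to | $1.07$ | $1.06$ | $1.027$ |

For example, at $a=1.05$ the threshold is $0.1025N$ with noiseless feedback, about $0.611N$ with $N_f=10N$, and about $0.635N$ without feedback.

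### C. No Feedback

**Corollary 2.** Let $N_f=\infty$, and suppose that (3) holds. Put $A=P/N$ and $c_A=A/(2+\sqrt{4+A^2})$. Bounded mean squared error is achievable if
$$a^6<\frac{e^{2c_A/(1+c_A)}}{1-c_A^2},$$
and it is impossible if the reverse strict inequality holds.

**Proof.** For $k=0$ we have $P^\circ/N=4c/(1-c^2)$, and $A\mapsto c_A$ is the inverse of this increasing map. Substitute in (2). ∎

In other words, $\ln|a|$ must be below one third of the channel's cutoff rate. The sufficiency is what [5] and the random coding exponent suggest. The necessity is new. In this case the second inequality in (3) is the rate condition under which Burnashev determined the block error exponent [15, Theorem 1].

### D. Fast Sampling

Sampling a continuous-time system and channel with a short period leads to the limit $|a|\downarrow1$. In this limit the threshold is explicit for every feedback noise level.

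**Corollary 3.** For fixed $N$ and $N_f$,
$$\lim_{|a|\downarrow1}\frac{P^\star}{N(a^2-1)}=
\begin{cases}
\dfrac{(\sqrt N+2\sqrt{N_f})^2}{N+N_f}, & 0<N_f\le N,\\[3mm]
\dfrac{3(N+2N_f)}{N+N_f}, & N\le N_f<\infty,\\[2mm]
6, & N_f=\infty .
\end{cases}$$

**Proof.** By (1), $P^\star$ is asymptotic to $\max_{0\le I\le R}\Lambda(I,0)^2$. Put $I=iR$ and use $a^2-1\sim2R$. The limit equals
$$\frac1{2N}\max_{0\le i\le1}\Big(\sqrt{2Si}+2\sqrt{V(3-i)}\Big)^2 .$$
The expression in parentheses is concave in $i$ and is maximized at $i=\min\{1,\,3S/(S+2V)\}$. ∎

### E. Nearly Noiseless Feedback

**Corollary 4.** For fixed $N$ and $|a|>1$, as $N_f\to0$,
$$\sqrt{P^\star}=\sqrt{N(a^2-1)}+2|a|\sqrt{2N_f\ln|a|}+O(N_f).$$

**Proof.** We have $V=N_f+O(N_f^2)$ and $S=N-V$, so the right side equals $\Lambda(R,0)+O(N_f)$. This gives the lower bound.

For the upper bound, put $\Delta=R-I-J(c)\ge0$ and compare the middle expression in (1) with $\Lambda(R,0)$. The derivative of $\sqrt{e^{2I}-1}$ is at least $2$, so the first term decreases by at least $2\sqrt S(\Delta+c^2/2)$. The second term increases by at most $C\sqrt V(\Delta+c)$, where $C$ depends only on $a$. The net increase is at most $O(V)$. ∎

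### F. Linear Filters

The linear scheme of [1] has unbounded error when $|a|\ge1$ and $N_f>0$, as shown there. Theorem 1 gives bounded error once the power is large enough. For such parameters and long horizons, the optimality statements [1, Theorems 1 and 2] and the impossibility statement [1, Theorem 4] therefore do not hold. The induction in [1] chooses each symbol to minimize the next error, and does not account for its effect on later errors.

## V. Conclusions

We have determined the power needed for bounded mean squared error to within a factor of two for all $|a|>1$ and $0<N_f\le\infty$. We have determined it exactly under condition (3), and asymptotically as $|a|\downarrow1$ and as $N_f\to0$.

The exact value outside (3) remains open. Apart from the restriction $c\le1/4$, our two bounds differ only in the functions $J$ and $H$. These are the Gilbert–Varshamov and linear programming exponents for spherical codes. We have not addressed the optimal value of the error above the threshold, coded feedback, or vector states.

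## Appendix

### Proof of Theorem 1

Fix $P_0$ with $P_+<P_0<P$.

**Step 1: An exponent inequality.** On the open unit disk define
$$\begin{aligned}
\mathcal E_\lambda(\rho,\nu)&=\lambda(1-\lambda V)P_0(1-\rho)-\lambda\nu\sqrt{P_0S},\\
\mathcal E(\rho,\nu)&=\max_{\lambda\ge0}\mathcal E_\lambda(\rho,\nu)=\frac{\big(\sqrt{P_0}(1-\rho)-\nu\sqrt S\big)_+^2}{4V(1-\rho)}.
\end{aligned}\tag{4}$$
Both $\mathcal J$ and $\mathcal E$ are convex and continuously differentiable. The substitution
$$1-\rho=(1-c)e^{-2I},\qquad \nu=(1-\rho)\sqrt{e^{2I}-1}$$
maps $I\ge0$, $|c|<1$ onto the half disk $\nu\ge0$, and it gives $\mathcal J=I+J(c)$. At points where $\mathcal J\le R$, solving (4) for $\sqrt{P_0}$ shows that
$$\mathcal J+\mathcal E\ge3R\iff\sqrt{P_0}\ge\Lambda(I,c),\tag{5}$$
and likewise with strict inequalities.

We have $\Lambda(I,c)\le\Lambda(I,|c|)$ and $\mathcal E(\rho,\nu)\ge\mathcal E(\rho,|\nu|)$. Hence $\max\{\mathcal J-R,\ \mathcal J+\mathcal E-3R\}$ is positive on the whole disk. It tends to infinity at the boundary, so it attains a minimum $\gamma>0$.

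At a minimizer, some convex combination of the two functions has value $\gamma$ and zero gradient. This combination has the form $\mathcal J+s\mathcal E-(1+2s)R$ with $s\in[0,1]$. Choose $\lambda$ attaining the maximum in (4) at that point. There $\mathcal E_\lambda$ and $\mathcal E$ have the same value and gradient, so convexity gives
$$\mathcal J+s\mathcal E_\lambda\ge(1+2s)R+\gamma\quad\text{on the disk}.\tag{6}$$
Evaluating at the origin shows that $s>0$ and $\lambda>0$.

**Step 2: The code.** Block $j\ge1$ consists of the times $(j-1)L+1,\dots,jL$. Below, $C$ denotes constants independent of $L$ and $j$. Put $q_0=0$ and
$$m_j=\lfloor x((j-1)L)-a^Lq_{j-1}\rfloor,\qquad q_j=a^Lq_{j-1}+m_j .$$
Then $0\le x((j-1)L)-q_j<1$.

Let $\pi(m)=|m|e^{-RL}$. Let $\mathcal F_j$ be generated by $x^{(j-1)L}$ and $u^{jL}$, with $\mathcal F_0$ trivial. Given $\mathcal F_j$, the integer $m_{j+1}$ is within $e^{RL}+1$ of a Gaussian variable whose second moment is at most $Ce^{2RL}$. Therefore
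$$\mathbf E\big[e^{3\pi(m_{j+1})/2}\,\big|\,\mathcal F_j\big]\le C,\qquad\sum_{m\in\mathbb Z}e^{-s\pi(m)/2}\le Ce^{RL}.\tag{7}$$

The label of block $j$ is $\omega_j=(m_j,A_j)$, where $A_j\in\{0,1\}$ is an alarm bit defined in Step 3. Each path $\omega^j$ has a codeword $Z(\omega^j)\in\mathbb R^L$ of squared norm $LP_{A_j}$. The constant $P_1$ will be large but independent of $L$. The encoder sends $Z_j=Z(\omega^j)$ in block $j$.

Define the score
$$\psi(y,Z)=\begin{cases}\lambda\langle y,Z\rangle&\text{for a codeword with }A=0,\\[1mm] \big(\langle y,Z\rangle-|Z|^2/2\big)/(2N)&\text{for a codeword with }A=1.\end{cases}$$
After block $j$, the decoder chooses a path $\omega'^j$ maximizing $\sum_{i\le j}[\psi(y_i,Z_i')-\pi(m_i')]$, where $Z_i'=Z(\omega'^i)$. A maximizer exists because $\psi$ is bounded for fixed $y$ and $\pi(m)\to\infty$ as $|m|\to\infty$.

Let $\hat q_j$ be the value of $q_j$ along the chosen path. The decoder outputs $\hat x(t)=a^{t-(j-1)L}\hat q_j$ for $jL<t\le(j+1)L$, and it outputs $0$ for $t\le L$. It suffices to bound $\mathbf E|q_j-\hat q_j|^2$ uniformly in $j$.

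**Step 3: The alarm.** Let $\omega'^j$ be a wrong path that first leaves the true path in block $i_0$. Averaging over $v$ only, put
$$G_i=\mathbf E_v\exp\big(\psi(y_i,Z_i')-\psi(y_i,Z_i)\big),\qquad h_i=e^{2RL}e^{(3\pi(m_i)-\pi(m_i'))/2}G_i .$$
The encoder does not depend on $v$. Given $(x,u)$, the Chernoff bound shows that $\omega'^j$ is chosen with probability at most
$$\prod_{i=i_0}^jG_i\,e^{\pi(m_i)-\pi(m_i')}.$$
Using $r\le4e^{r/4}$, we also have
$$|q_j-q_j'|\le e^{(j-i_0+1)RL}\sum_{i=i_0}^j\big(\pi(m_i)+\pi(m_i')\big)\le4\prod_{i=i_0}^je^{RL}e^{(\pi(m_i)+\pi(m_i'))/4}.$$
Define $\Phi_0=0$ and
$$\Phi_j=\sum_{\omega'^j\ne\omega^j}\ \prod_{i=i_0}^jh_i^s .$$
Since $s\le1$, the two bounds give
$$\mathbf E\big[|q_j-\hat q_j|^2\,\big|\,x,u\big]\le16\,\Phi_j^{1/s}.\tag{8}$$
The encoder knows $\Phi_j$ at the start of block $j+1$. It sets $A_{j+1}=1$ exactly when $\Phi_j>1$.

**Step 4: Estimates for one block.** Let $Z,Z'$ be independent and uniform on their spheres. Let $G$ be the corresponding factor from Step 3, and let $A,A'$ be the two alarm bits.

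(a) *If $A=A'=0$, then $\mathbf E\,G\le e^{B_0L}$ with $B_0=2\lambda^2NP_0$.* Averaging over all the noise gives $\exp(\lambda\langle Z,Z'-Z\rangle+\lambda^2N|Z'-Z|^2/2)$, and the inner product is nonpositive.

(b) *Given $B$, we can choose $P_1$ so that, for large $L$, $\mathbf E\,G\le e^{-BL}$ whenever $A=1$ or $A'=1$.* If exactly one bit equals $1$, the noise average is at most
$$\exp\big(-LP_1/(8N)+CL(1+\sqrt{P_1})\big),$$
with $C$ independent of $P_1$. If both bits equal $1$, the noise average is $\exp(-LP_1(1-\rho)/(4N))$, where $\rho$ is the correlation of $Z$ and $Z'$. Now apply Proposition 2, noting that $\inf_\rho[J(\rho)+P_1(1-\rho)/(4N)]\to\infty$ as $P_1\to\infty$.

(c) *Let $A=A'=0$. There is an event $\mathcal A$, determined by $(Z,u)$ and of probability tending to one, on which, for large $L$,*
$$\mathbf E_{Z'}G^s\le e^{-L((1+2s)R+\gamma/2)} .$$
Let $\mathcal A$ be the event that $u$ is within $L^{1/4}$ of a vector $u^\circ\perp Z$ with $|u^\circ|^2=LS$. Let $(\rho,\nu)$ be the coordinates of $Z'/|Z'|$ along $Z$ and $u^\circ$. If $S=0$, use any direction orthogonal to $Z$ for $\nu$. On $\mathcal A$,
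$$\ln G=\lambda\langle Z+u,Z'-Z\rangle+\tfrac12\lambda^2V|Z'-Z|^2=-L\mathcal E_\lambda(\rho,\nu)+O(L^{3/4}).$$
Proposition 2 and (6) give the claim.

Put $B_1=(2+1/s)R+B_0+1$, and fix $P_1$ so that (b) holds with $B=3B_1$.

**Step 5: Choice of the codewords.** Let $D_j=\mathbf E\,\Phi_j^{1/s}$ and $\alpha_j=\mathbf P(\Phi_j>1)$. Suppose that the codewords of the first $j$ blocks are fixed. Draw those of block $j+1$ independently and uniformly, and include them in the expectations below.

The variable $\Phi_{j+1}$ is a weighted sum, over paths of length $j$, of the sums $\sum_{\omega'_{j+1}}h_{j+1}^s$. Here $h_{j+1}$ is taken to be $0$ for the true path. The weights are $\mathcal F_j$-measurable and total $1+\Phi_j$. Minkowski's inequality in $L^{1/s}$ and (7) give
$$\mathbf E\big[\Phi_{j+1}^{1/s}\,\big|\,\mathcal F_j\big]\le C(1+\Phi_j)^{1/s}e^{(2+1/s)RL}\max_{A'}\mathbf E\,G .$$
By (a) and (b), for large $L$,
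$$\mathbf E\big[\Phi_{j+1}^{1/s}\,\big|\,\mathcal F_j\big]\le\begin{cases}e^{B_1L},&\Phi_j\le1,\\ e^{-2B_1L}\Phi_j^{1/s},&\Phi_j>1.\end{cases}\tag{9}$$
If $\Phi_j\le1$, then Markov's inequality, (7), (b) and (c) also give
$$\mathbf P(\Phi_{j+1}>1\mid\mathcal F_j)\le\mathbf P(\mathcal A^c)+C\big(e^{-\gamma L/2}+e^{((1+2s)R-sB)L}\big)=:\delta_L,$$
and $\delta_L\to0$. Averaged over the new codewords, we thus have
$$\overline{D_{j+1}}\le e^{B_1L}+e^{-2B_1L}D_j,\qquad\overline{\alpha_{j+1}}\le\delta_L+e^{-2B_1L}D_j .$$

Assume $D_j\le8e^{B_1L}$, which holds for $j=0$. For large $L$, Markov's inequality shows that with probability at least $1/2$ the new codewords satisfy both
$$D_{j+1}\le8e^{B_1L}\quad\text{and}\quad\alpha_{j+1}\le\varepsilon_L:=4\big(\delta_L+8e^{-B_1L}\big).$$
Fix such codewords and continue by induction. By (8), the error is bounded.

Finally, take $L$ so large that $P_0+P_1\varepsilon_L\le P$. The matrix $\mathbf E\,Z_jZ_j^\top$ then has trace at most $LP$. By the Schur–Horn theorem [20], a fixed rotation makes its diagonal constant. Apply this rotation to the input of block $j$, and let both terminals undo it on their observations. The noise distribution is unchanged, and now $\mathbf E\,z(t)^2\le P$ for every $t$. ∎

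### Proof of Theorem 2

We first prove a linear programming bound for several blocks at once.

**Lemma 1.** Fix $K\ge1$, $c\in[0,1)$ and $\theta\ge J'(c)$. There are functions $\Psi_L:[-1,1]\to[0,\infty)$ with the following properties as $L\to\infty$.

(a) Uniformly in $\rho$,
$$\Psi_L(\rho)\le e^{LH(c)+o(L)}\quad\text{and}\quad\Psi_L(\rho)\le e^{L(J(c)+\theta(\rho-c))+o(L)}.$$

(b) For every finite set $\mathcal C$ and all unit vectors $e_j(m)\in\mathbb R^{L+1}$, where $m\in\mathcal C$ and $1\le j\le K$,
$$\sum_{m,m'\in\mathcal C}\ \prod_{j=1}^K\Psi_L\big(\langle e_j(m),e_j(m')\rangle\big)\ge|\mathcal C|^2e^{-o(L)}.$$

**Proof.** Take $\ell=\lfloor\tau(c)L\rfloor+1$. Let $W$ be the positive multiple of $p_\ell(\rho)/(\rho-\rho_\ell)$ that has unit norm for the density defining the $p_i$. Put $\epsilon=L^{-1/4}$ and
$$\Psi_L(\rho)=W(\rho)^2\,\mathbf 1\{\rho\ge\rho_\ell-\epsilon\}.$$
By Proposition 1(a) and (c), the polynomials $W$, $W^2-1$ and $(\rho-\rho_\ell)W^2$ are positive definite.

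*Proof of (b).* Let $q=\lfloor\sqrt L\rfloor$ and $F=(1+\rho)^qW^2$, which is nonnegative on $[-1,1]$. The polynomial $F-1$ is positive definite. So is
$$F-(1+\rho_\ell)^qW^2=(\rho-\rho_\ell)W^2\sum_{i<q}(1+\rho)^i(1+\rho_\ell)^{q-1-i}.$$
Write $r_j=\langle e_j(m),e_j(m')\rangle$ and $\Sigma=\sum_{m,m'}\prod_jF(r_j)$. It follows that $\Sigma\ge|\mathcal C|^2$ and, for each $j$,
$$\Sigma\ge(1+\rho_\ell)^q\sum_{m,m'}W(r_j)^2\prod_{i\ne j}F(r_i).$$
All terms are nonnegative. Hence the pairs with $r_j<\rho_\ell-\epsilon$ contribute at most
$$\Big(\frac{1+\rho_\ell-\epsilon}{1+\rho_\ell}\Big)^q\Sigma\le(1-\epsilon/2)^q\,\Sigma=o(\Sigma)$$
to $\Sigma$. Remove these pairs for each $j$ and use $F\le2^qW^2$. This proves (b).

*Proof of (a).* Positive definiteness, Cauchy–Schwarz and Proposition 1(b) give
$$W(\rho)^2\le W(1)^2\le\sum_{i<\ell}p_i(1)^2\le e^{LH(c)+o(L)} .$$

For the second bound, the polynomial $(1-\rho^2)^{\lceil L/2\rceil}W^2$ is nonnegative on $[-1,1]$, has degree $O(L)$, and has integral at most $2$. By Markov's inequality for derivatives of polynomials, its maximum is $O(L^2)$. Thus
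$$W(\rho)^2\le e^{LJ(\rho)+o(L)}\tag{10}$$
uniformly on compact subsets of $(-1,1)$.

Put $\rho^*=\sqrt{1-\kappa(\kappa-1)/(\ell+\kappa)^2}$, and note that $\rho^*\to c$. The function $f$ of Proposition 1(e) vanishes at $0$ and is initially positive. By the differential equation, it stays convex and increasing as long as $\cos\vartheta\ge\rho^*$. Therefore $\rho_\ell<\rho^*$, and $(1-\rho^2)^{\kappa/2}p_\ell(\rho)$ decreases on $[\rho^*,1)$. This gives
$$\frac{W'(\rho^*)}{W(\rho^*)}\le\frac{p_\ell'(\rho^*)}{p_\ell(\rho^*)}\le\kappa J'(\rho^*).$$
All zeros of $W$ are real and at most $\rho_\ell$, so $\ln W$ is concave on $(\rho_\ell,\infty)$. For $\rho\ge\rho^*$, the tangent at $\rho^*$ and (10) give the second bound. The remaining interval $[\rho_\ell-\epsilon,\rho^*]$ shrinks to $c$, and there (10) suffices. ∎

**Step 1: Parameters.** We may assume $N_f<\infty$. Indeed, a code without feedback is a code for every $N_f$, and $P_-$ is continuous in $(S,V)$.

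Let $(I_0,c_0)$ attain $P_-$, and put
$$\theta_0=\frac{3R-I_0-J(c_0)}{1-c_0}.$$
Since $c_0\le1/4$, we have $0<\theta_0\le4R$. Also $\theta_0\ge J'(c_0)$. Otherwise $c_0>0$ and $\partial\theta_0/\partial c_0=(\theta_0-J'(c_0))/(1-c_0)<0$, so decreasing $c_0$ would increase $\Lambda$.

Let $(I,c,\theta)=\beta(I_0,c_0,\theta_0)$, with $\beta<1$ close to $1$. Put
$$\eta=J(c)+\theta(1-c),\qquad M=\max\{H(c),\,\eta-2R\},\qquad \bar P=\Big(\sqrt{S(e^{2I}-1)}+2e^I\sqrt{V\theta}\Big)^2 .$$
The function $J'$ is convex with $J'(0)=0$, and $\beta(1-\beta c_0)$ increases on $[0,1]$. Hence
$$J'(c)\le\theta<4R,\qquad I+M<R,\qquad P<\bar P .$$
With $\alpha=\sqrt{S(e^{2I}-1)/\bar P}\in[0,1)$, we have
$$S+\alpha^2\bar P=Se^{2I},\qquad\frac{(1-\alpha)^2\bar PS}{S+\alpha^2\bar P}=4V\theta .\tag{11}$$
Fix integers $K>d\ge1$ such that
$$(d+1)\theta<4Rd,\qquad K(R-I-M)>1+(d+2)R .\tag{12}$$

Suppose that the theorem is false. Then, along a sequence $T\to\infty$, there are codes of average power at most $P$ with $\mathbf E|x(t)-\hat x(t)|^2\le e^{o(T)}$ for all $t\le T$. All asymptotic statements below refer to this sequence.

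**Step 2: A window of moderate power.** Put $\varepsilon=(\bar P-P)/2$, and fix an integer $i_{\max}>K\bar P/\varepsilon$. Round $T$ down to a multiple of $K^{i_{\max}}$. By Markov's inequality, the empirical power on the resulting interval is at most $P+\varepsilon$ with probability bounded away from zero.

On this event, split the interval into $K$ equal parts. If one part has power above $\bar P$, then another has power at least $\varepsilon/K$ below that of the whole. In that case, pass to the latter part and repeat. Power is nonnegative, so this cannot happen $i_{\max}$ times. The procedure therefore stops at an interval whose $K$ parts all have power at most $\bar P$.

Only boundedly many intervals can occur. So there are a constant $\delta>0$ and deterministic times $t_j=t_0+jL$, $0\le j\le K$, with $T=O(L)$, such that
$$\mathbf P\big(|z_j|^2\le L\bar P\ \text{ for }1\le j\le K\big)\ge\delta .\tag{13}$$
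The subscript $j$ now refers to the block of times $t_{j-1}+1,\dots,t_j$.

**Step 3: Removing the feedback.** The increments $\xi_j=x(t_j)-a^Lx(t_{j-1})$ are independent centered Gaussian variables with standard deviation $\sigma=e^{RL+O(1)}$. Put $m_j=\lfloor\xi_j/L\rfloor$. Let $U$ consist of the following:

- the past $x^{t_0},u^{t_0},v^{t_0}$;
- the fractional parts of the numbers $\xi_j/L$;
- for each $j$, the component of $(w(t_{j-1}),\dots,w(t_j-1))$ orthogonal to the coefficient vector that defines $\xi_j$.

The pair $(U,m^j)$ determines $x^{t_j}$. Given $U$, the $m_j$ are independent discrete Gaussian variables. Uniformly over values with $|\xi_j|\le L^{1/4}\sigma$, each value has conditional probability $e^{-RL+o(L)}$. There are $e^{RL+o(L)}$ such values.

On the window define
$$\zeta=u+\alpha z,\qquad \mathsf G=(U,\zeta).$$
Given $\mathsf G$ and $m=(m_1,\dots,m_K)$, both $z$ and $u$ can be computed recursively, because $z(t)$ depends only on $x^t$ and $u^{t-1}$. The block $z_j$ is a function of $(\mathsf G,m^j)$. By the chain rule, the density of $\zeta$ given $(U,m)$ is the white $\mathcal N(0,S)$ density evaluated at $u=\zeta-\alpha z$.

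Put $\mu=\alpha\bar P/(S+\alpha^2\bar P)$ and
$$\chi_j(m)=(1-\alpha)(z_j-\mu\zeta_j).$$
Since $y=\zeta+(1-\alpha)z+v$, observing $y$ given $\mathsf G$ is equivalent to observing
$$Y=\chi(m)+v .$$
On the window, $v$ is independent of $(\mathsf G,m)$. Thus, for fixed $\mathsf G$, the map $\chi$ is a tree code used without feedback.

Call $(\mathsf G,m)$ *regular* if, for all $1\le j\le i\le K$:

1. $|z_j|^2\le L\bar P$;
2. $\big||u_j|^2-LS\big|\le L^{2/3}$ and $|\langle z_j,u_j\rangle|\le L^{2/3}$;
3. $|\xi_j|\le L^{1/4}\sigma$ and $|x(t_i)-a^{(i-j)L}x(t_j)|\le\frac L8e^{(i-j)RL}$.

Conditions 2 and 3 hold with probability tending to one. For the inner product, note that $u(t)$ is independent of $z^t$ and $u^{t-1}$, so $\mathbf E\langle z_j,u_j\rangle^2=S\,\mathbf E|z_j|^2=O(L)$. By (13), regularity has probability at least $\delta-o(1)$.

Write $z_j-\mu\zeta_j=(1-\alpha\mu)z_j-\mu u_j$ and use (11). For regular pairs we obtain
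$$|\chi_j|^2\le r^2,\qquad|\zeta|^2\le KLSe^{2I}+o(L),\tag{14}$$
where $r$ is deterministic and $r^2=4V\theta L+o(L)$.

**Step 4: Decoding at half amplitude.** We construct a decoder that recovers $m^{K-d}$ from $\mathsf G$ and $\chi(m)/2+v$.

Suppose that it has found $m^{j-1}$, where $j\le K-d$. It adds $\chi_i/2$ to each block $i<j$ of its observation. It treats the result as $Y$ and computes $\hat x(t_{j+d})$ with the given estimator. It then chooses $m_j$ so that $a^{dL}x(t_j)$ is as close as possible to this estimate.

The candidates are $Le^{dRL}$ apart. By condition 3, the choice is correct for a regular pair whenever the estimation error is less than $\frac L4e^{dRL}$. Under the true noise, a larger error has probability at most $e^{-2dRL+o(L)}$, by Chebyshev's inequality.

If the earlier decisions are correct, the estimator has been run with noise $v-h$ instead of $v$. Here $h$ equals $\chi/2$ on blocks $j,\dots,j+d$ and vanishes on the earlier blocks. By (14),
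$$\frac{|h|^2}{2V}\le\frac{(d+1)\theta L}2+o(L).$$
Apply Proposition 3 conditionally on $(\mathsf G,m)$, with parameter $L^{2/3}$. The probability that the pair is regular and the first error occurs at step $j$ is at most
$$e^{(d+1)\theta L/2-2dRL+o(L)}+o(1),$$
which tends to zero by (12).

Call $(\mathsf G,m)$ *good* if it is regular and this decoder has conditional error probability at most $1/10$. Good pairs have probability at least $\delta-o(1)$.

**Step 5: A large subcode.** Let $\mathcal T(\mathsf G)$ be the set of $m$ for which $(\mathsf G,m)$ is good. Uniformly over good pairs, the joint density of $(m,\zeta)$ given $U$ equals
$$e^{-KRL}(2\pi eS)^{-KL/2}e^{o(L)}.\tag{15}$$
By (14), $\zeta$ lies in a ball of volume at most $(2\pi eS)^{KL/2}e^{KIL+o(L)}$. The good pairs with $|\mathcal T(\mathsf G)|<e^{KL(R-I)-L}$ therefore have total probability at most $e^{-L+o(L)}$. The other good pairs have probability at least $\delta/2$. Conditionally on them, the mean squared error at time $t_K$ is at most $e^{o(L)}$.

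We can thus fix a value of $\mathsf G$ such that $|\mathcal T(\mathsf G)|\ge e^{KL(R-I)-L}$ and the posterior average over $\mathcal T(\mathsf G)$ of
$$D(m)=\mathbf E_v|x(t_K)-\hat x(t_K)|^2$$
is at most $e^{o(L)}$. By (15), the posterior weights agree up to a factor $e^{o(L)}$. So at least half of $\mathcal T(\mathsf G)$ satisfies $D(m)\le e^{o(L)}$.

From this half, keep one element for each prefix $m^{K-d}$ that occurs. Each prefix has at most $e^{dRL+o(L)}$ good extensions, so the resulting set $\mathcal C$ satisfies
$$\ln|\mathcal C|\ge L\big(K(R-I)-1-dR\big)-o(L).\tag{16}$$
The decoder of Step 4 provides disjoint sets $\mathcal D_m$, $m\in\mathcal C$, with
$$\mathbf P\big(\chi(m)/2+v\in\mathcal D_m\big)\ge9/10 .$$

**Step 6: Pairwise errors add up.** For distinct $m,m'\in\mathcal C$, put $\Delta=\chi(m)-\chi(m')$ and $\bar\chi=(\chi(m)+\chi(m'))/2$. Let $\Gamma(m,m')$ be the set of $Y$ such that
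$$Y-\tfrac12\chi(m)\in\mathcal D_{m'},\qquad Y-\tfrac12\chi(m')\in\mathcal D_m,\qquad|\langle Y-\bar\chi,\Delta\rangle|\le2\sqrt V|\Delta| .$$
This set is symmetric in $m$ and $m'$. For fixed $m$, the first condition makes the sets $\Gamma(m,m')$ disjoint. Moreover,
$$\mathbf P\big(\bar\chi+v\in\Gamma(m,m')\big)\ge1-\tfrac1{10}-\tfrac1{10}-\tfrac14>\tfrac12 .$$

Let $\varphi_m$ be the density of $\chi(m)+v$. On $\Gamma(m,m')$, both $\varphi_m$ and $\varphi_{m'}$ are at least $\exp(-|\Delta|^2/(8V)-|\Delta|/\sqrt V)$ times the density of $\bar\chi+v$. Write $X,X'$ for the values of $x(t_K)$ under $m,m'$, and $\hat X(Y)$ for the estimate. Then
$$\begin{aligned}
2\sum_mD(m)&\ge\sum_{m\ne m'}\int_{\Gamma(m,m')}\Big(\varphi_m|X-\hat X|^2+\varphi_{m'}|X'-\hat X|^2\Big)\,dY\\
&\ge\frac14\sum_{m\ne m'}|X-X'|^2\,e^{-|\Delta|^2/(8V)-|\Delta|/\sqrt V}.
\end{aligned}$$

Let $j=j(m,m')$ be the first index at which $m$ and $m'$ differ. The two values of $x(t_j)$ differ by at least $L$, so condition 3 gives $|X-X'|\ge\frac{3L}4e^{(K-j)RL}$. Also $|\Delta|=O(\sqrt L)$. We conclude that
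$$\sum_{m\ne m'}e^{2RL(K-j(m,m'))}\,e^{-|\Delta|^2/(8V)}\le|\mathcal C|\,e^{o(L)}.\tag{17}$$

**Step 7: The linear programming bound.** By (14), we may define unit vectors
$$e_i(m)=\frac1r\Big(\chi_i(m),\ \sqrt{r^2-|\chi_i(m)|^2}\Big)\in\mathbb R^{L+1}.$$
For a pair $m,m'$, put $r_i=\langle e_i(m),e_i(m')\rangle$. Then $|\Delta_i|^2\le2r^2(1-r_i)$, so
$$\frac{|\Delta_i|^2}{8V}\le\theta L(1-r_i)+o(L).$$
Lemma 1(a) now gives two bounds for each block:
$$\Psi_L(r_i)\le e^{LM+o(L)},\qquad \Psi_L(r_i)\le e^{L(M+2R)-|\Delta_i|^2/(8V)+o(L)}.$$

For $m\ne m'$, use the first bound on the blocks $i<j(m,m')$, where $\Delta_i=0$. Use the second bound on the remaining blocks. This yields
$$\prod_{i=1}^K\Psi_L(r_i)\le e^{L(KM+2R)+o(L)}\;e^{2RL(K-j(m,m'))}\,e^{-|\Delta|^2/(8V)} .$$
For $m=m'$, the product is at most $e^{KLM+o(L)}$. Sum over all pairs and use Lemma 1(b) and (17):
$$|\mathcal C|^2e^{-o(L)}\le|\mathcal C|\,e^{L(KM+2R)+o(L)} .$$
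Together with (16), this gives $K(R-I-M)\le1+(d+2)R$, which contradicts (12). ∎

### Proof of Theorem 3

Write $Q=Q(c)$ and $B=2+k+kc$. Since $V=N/(1+k)$ and $S=kV$, we have $P^\circ=VcB^2/Q$.

**Upper bound.** In (4), take $P_0=P^\circ$ and $\lambda=1/(VB)$. Consider the point
$$\rho=c(B-1),\qquad\nu=\sqrt{kcQ}.$$
At this point $1-\rho=Q/(1+c)$ and $1-\rho^2-\nu^2=Q$. The two partial derivatives of $\mathcal J+\mathcal E_\lambda$ are
$$\frac\rho Q-\lambda(1-\lambda V)P^\circ=\frac{\rho-c(B-1)}Q=0,\qquad\frac\nu Q-\lambda\sqrt{P^\circ S}=0 .$$
Furthermore,
$$\mathcal E_\lambda=\frac{c(B-1)}{1+c}-kc=\frac c{1+c}.$$
By convexity and (2), on the whole disk,
$$\mathcal J+\mathcal E\ge\mathcal J+\mathcal E_\lambda\ge-\tfrac12\ln Q+\frac c{1+c}=3R .$$
Now (5) gives $P_+\le P^\circ$, and Theorem 1 gives $P^\star\le P^\circ$.

**Lower bound.** Put $I=-\frac12\ln Q-J(c)$. Then
$$e^{2I}=\frac{1-c^2}Q,\qquad e^{2I}-1=\frac{kc(1+c)^2}Q\ge0,\qquad 3R-I-J(c)=\frac c{1+c}.$$
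Substitution gives
$$\Lambda(I,c)=\big(k(1+c)+2\big)\sqrt{Vc/Q}=\sqrt{P^\circ}.$$
Condition (3) says exactly that $(I,c)$ is feasible for $P_-$. Under (3), Theorem 2 therefore gives $P^\star\ge P_-\ge P^\circ$.

**Validity of (3) near $|a|=1$.** As $|a|\downarrow1$ we have $c\to0$, and
$$R=\frac{2+k}6\,c+O(c^2),\qquad I+H(c)=\frac k2\,c+O\Big(c^2\ln\frac1c\Big).$$
If $N_f>N$, then $k<1$ and so $k/2<(2+k)/6$. Hence (3) holds for all $|a|>1$ sufficiently close to $1$. ∎
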